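# A Short Proof of Weighted FDR Control for the Two Stage Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benjamini and Heller proposed a weighted two stage procedure for testing clusters of spatial locations. They proved that, for fixed weights and independent test statistics, it controls the weighted false discovery rate (FDR). We give a short, self-contained proof of this theorem. It rests on one comparison: the expected share of a true null hypothesis in the weight finally rejected is at most $q$ times its expected share in the weight accepted at the first stage. The latter shares add up to at most one, which gives control at level $q$. The proof needs only that each null p-value be valid conditionally on the other p-values. Separately, we show that the asymptotic guarantee for cluster testing and trimming, as stated in their 2006 manuscript, fails in an example with a very small trimming level.

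*Key words:* Adaptive procedures, FDR, multiple testing, self-consistency, weighted testing procedures.

## 1 Introduction

Consider $m$ null hypotheses with p-values $p_1,\dots,p_m\in[0,1]$ and fixed weights $w_1,\dots,w_m\ge 0$ that sum to $m$. In a spatial study, each hypothesis may say that a cluster of locations carries no signal, and its weight may be proportional to the size of the cluster. The weighted FDR of Benjamini and Hochberg (1997) is the expected fraction of the rejected weight that belongs to true null hypotheses.

The weighted step-up procedure is conservative when the true nulls carry little of the total weight. Benjamini and Heller (2006), extending Benjamini et al. (2006), therefore run it twice, using the weight left unrejected by the first run as an estimate of the null weight. Their main finite sample result, Theorem 3.1, says that this procedure controls the weighted FDR for independent test statistics.

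Their proof tracks how four step-up indices respond to a single p-value. It then bounds the estimate from below by a weighted sum of Bernoulli variables, and evaluates a sum of inverse moments by enumerating all subsets of the true nulls. We show that these calculations can be dropped. The inverse moments never have to be evaluated, because they can be compared directly with the shares of the true nulls in the set that the first stage accepts.

Section 2 gives the definitions and the one elementary property of step-up procedures that we use. Section 3 states the theorem and proves it, without appeal to any other result. Section 4, which plays no part in that proof, explains why we do not also reprove the asymptotic Theorem 4.1 of the same manuscript.

The closest recent work is Ignatiadis et al. (2026), who obtain the unit weight case from a general theorem on compound e-values. The compact plug-in proof of Blanchard and Roquain (2009) and the weighted results of Ramdas et al. (2019) concern other estimates of the null weight. In section 5 we compare these arguments with ours and identify the ideas that we borrow.

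## 2 The Weighted FDR and Step-Up Sets

Let $I_0$ index the true null hypotheses. Write $w(S)=\sum_{j\in S}w_j$, and take $0/0=0$. Fix $q\in(0,1)$ and put $q'=q/(1+q)$, so that $q'=q(1-q')$.

**Definition 2.1.** *The weighted FDR of a procedure with rejection set $R$ is*
$$\mathrm{WFDR}=E\left[\frac{w(R\cap I_0)}{w(R)}\right].$$

Both stages apply the following rule, with different values of $d$.

**Definition 2.2.** *Sort the p-values as $p_{(1)}\le\dots\le p_{(m)}$, each carrying its weight along. For $d\ge0$, the step-up set $B(d)$ consists of the first $k$ hypotheses, where $k$ is the largest $j$ with*
$$d\,p_{(j)}\le q'\sum_{l\le j}w_{(l)},$$
*and $k=0$ if there is no such $j$.*

Following Blanchard and Roquain (2008), call a set $S$ *$d$-consistent* if $d\,p_j\le q'w(S)$ for every $j\in S$.

**Lemma 2.1.** *The set $B(d)$ is $d$-consistent and contains every $d$-consistent set. In particular, it can only shrink when $d$ or a p-value increases.*

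*Proof.* The inequality at rank $k$ makes $B(d)$ consistent. If $S$ is consistent and its last member has rank $j$, then $d\,p_{(j)}\le q'w(S)\le q'\sum_{l\le j}w_{(l)}$, so $j\le k$. Finally, a set that is consistent after an increase was consistent before it. $\square$

## 3 Controlling the Weighted FDR in Two Stages

**Procedure 3.1.** *The two stage procedure of Benjamini and Heller (2006):*

1. *Let $A=\{1,\dots,m\}\setminus B(m)$ be the set accepted at the first stage.*
2. *Reject the hypotheses in $R=B(w(A))$.*

This is their Procedure 3.2, and $w(A)$ is their estimate $\hat m_0$. When $w(A)=0$, all hypotheses are rejected.

**Theorem 3.1.** *Suppose that for every $i\in I_0$,*
$$P\big(p_i\le t\mid p_j,\ j\ne i\big)\le t\qquad\text{for all }t\ge0. \tag{1}$$
*This holds, in particular, for independent test statistics whose null p-values are uniform or stochastically larger. Then, for any fixed nonnegative weights summing to $m$, procedure 3.1 satisfies*
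$$\mathrm{WFDR}\le q\,E\left[\frac{w(A\cap I_0)}{w(A)}\right]\le q .$$

*Proof.* Fix $i\in I_0$ with $w_i>0$ and condition on the other p-values, so that $A$ and $R$ are functions of $p_i\in[0,1]$. By lemma 2.1, as $p_i$ increases $A$ grows, and hence $R$ shrinks. Also $B(m)\subseteq R$, since $w(A)\le m$.

When $i\in A$, the set $B(m)$ is the largest $m$-consistent set that omits $i$, and this set does not depend on $p_i$. So $w(A)$ has a single value $a\in[w_i,m]$ throughout the event $\{i\in A\}$. This event contains $\{p_i>q'\}$, because every $j\in B(m)$ has $m\,p_j\le q'm$.

When $i\in R$, we have
$$a\,p_i\le q'w(R). \tag{2}$$
Indeed, if $i\in A$, this is the consistency of $R=B(a)$. Otherwise $i\in B(m)$, and $a\,p_i\le m\,p_i\le q'w(B(m))\le q'w(R)$.

The values of $p_i$ for which $i\in R$ form an interval containing $0$. On it, $w(R)$ is a nonincreasing step function with finitely many steps. Let $r\ge w_i$ be its last, and therefore smallest, value. By (2) the last step lies in $[0,q'r/a]$, and hence so does the whole interval. Using (1) twice, still conditionally on the other p-values,
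$$E\left[\frac{I_{\{i\in R\}}}{w(R)}\right]\le\frac{P(p_i\le q'r/a)}{r}\le\frac{q'}{a}=\frac{q(1-q')}{a}\le\frac{q\,P(i\in A)}{a}=q\,E\left[\frac{I_{\{i\in A\}}}{w(A)}\right]. \tag{3}$$
Average the two ends of (3) over the other p-values, multiply by $w_i$, and sum over $i\in I_0$. Hypotheses of weight zero contribute nothing to either side. $\square$

The bound $\mathrm{WFDR}\le q$ under independence is Theorem 3.1 of Benjamini and Heller (2006). With unit weights it is Theorem 1 of Benjamini et al. (2006). Ties, discrete p-values and arbitrary dependence among the non-null p-values need no separate treatment.

## 4 A Remark on Hierarchical Testing

Benjamini and Heller (2006) also propose a cluster testing and trimming (CTT) procedure, which selects clusters and then tests the elements within them. Their Theorem 4.1 asserts that, for independent data from their fixed alternative model, the FDR on elements, $\mathrm{FDR}_e$, is asymptotically at most the trimming level $q_2$. This does not hold at all levels. Below, $\Phi$ is the standard normal distribution function and $\tilde\Phi=1-\Phi$.

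**Proposition 4.1.** *Take an even number $m$ of clusters with unit weights and two elements each. Let all measurements be independent and normal with unit variance. In half of the clusters both means are $0$, and in the other half the means are $0$ and $40$. Run the CTT procedure of the 2006 manuscript with the true correlations, $q=0.05$ and $q_2=2.4\,\tilde\Phi(4)\approx7.6\times10^{-5}$. Then*
$$\liminf_{m\to\infty}\mathrm{FDR}_e>1.1\,q_2 .$$

The procedure is restated, and the proposition proved, in appendix A. The source of the excess is the mixing proportion in the conditional p-values. They use the fraction of clusters that are null, here $1/2$, whereas $2/3$ of the null elements lie in null clusters. We chose a small $q_2$ so that the example can be checked by hand. We make no claim about conventional trimming levels or about the formulation in the later journal version.

## 5 Discussion

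Several ingredients of our proof are known.

- Conditioning on all p-values but one, and using the value $a$ that the estimate takes when that hypothesis is accepted, go back to Benjamini et al. (2006). Both appear in Benjamini and Heller (2006) and in Ignatiadis et al. (2026).
- Lemma 2.1 is the self-consistency description of Blanchard and Roquain (2008). Our argument about the last step proves a finite-valued case of their dependency control inequality; see also Lemma 1 of Ramdas et al. (2019).
- That shares of a set add up to one is used, for an auxiliary Bernoulli set, inside Lemma A.1 of Benjamini and Heller (2006). The advantage of bounding a sum over the nulls instead of each term is stressed by Zhao and Zhou (2024) and Ignatiadis et al. (2026).
- Sarkar (2008) avoided the binomial calculation for a one stage adaptive procedure and related its FDR to the false non-discovery rate. The middle bound in theorem 3.1 is of that kind.

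Our contribution is the direct comparison (3) between the two stages of the weighted procedure. It uses the actual acceptance set $A$, whose distribution is never needed. Relative to the original proof, this removes the decomposition over the possible rejected weights, the four step-up indices, the Bernoulli comparison and the enumeration of subsets.

The general plug-in theorem of Blanchard and Roquain (2009) does not provide a shortcut. It evaluates the estimate at $p_i=0$, where $w(A)$ can vanish, and they accordingly treat a modified procedure with $1$ added to the estimate. Ignatiadis et al. (2026, Example 4.14) do cover the unmodified procedure with unit weights. Their route has three parts: represent it as a step-up procedure with a separate data-dependent weight for each p-value, show that those weights are compound e-values, and apply a general FDR theorem for such procedures (their Theorem 3.4). That framework also yields more powerful procedures, which we do not attempt. For the present theorem, (2) and (3) replace all three parts, and the weights in the error rate cost no extra step.

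Condition (1) is used both to bound the chance of a small p-value from above and to bound the chance of acceptance from below. Positive regression dependence does not imply (1), so our argument says nothing about that setting.

## A Appendix: Proof of Proposition 4.1

In this setting, Procedure 4.1 of Benjamini and Heller (2006) runs as follows.

1. Cluster $i$, with measurements $X_{1i}$ and $X_{2i}$, has p-value $\tilde\Phi\big((X_{1i}+X_{2i})/\sqrt2\big)$. The procedure of Benjamini and Hochberg (1995) at level $q$ selects $K$ clusters, namely those with p-value at most $u=qK/m$.

2. Put $\hat\pi=(1-K/m)/(1-q)$, and let $\hat\nu$ be $\sqrt2$ times the average of all $2m$ measurements. For a standard bivariate normal pair $(X,T)$ with correlation $1/\sqrt2$, write $G(x,\nu)=P\big(X\ge x,\ T+\nu\ge\tilde\Phi^{-1}(u)\big)$, with $u$ held fixed. An element with measurement $x$ in a selected cluster receives the p-value
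$$\hat p(x)=\frac{\hat\pi\,G(x,0)+(1-\hat\pi)\,G(x,\hat\nu)}{\hat\pi u+(1-\hat\pi)\,\tilde\Phi\big(\tilde\Phi^{-1}(u)-\hat\nu\big)}.$$

3. The two stage procedure with unit weights is applied at level $q_2$ to these $2K$ values. If its stages reject $k_1$ and $k_2\ge k_1$ elements, the final cutoff is $k_2q_2'/(2K-k_1)$, where $q_2'=q_2/(1+q_2)$. The cutoff is infinite if $k_1=2K$.

*Proof.* Put $\tau=\tilde\Phi(4)$. By the law of large numbers, the statements below hold jointly with probability tending to one.

Call a non-null cluster *strong* if its non-null measurement exceeds $20$ and its null measurement exceeds $-10$. At least $0.499m$ clusters are strong. Their p-values are below $\tilde\Phi(7)<0.499q$, so all of them are selected. At most $0.026m$ null clusters have p-value at most $q$. Hence
$$0.499m\le K\le0.526m,\qquad u>0.024>\tilde\Phi(2),\qquad 0\le\hat\pi<0.528 .$$
Since $\hat\nu$ converges to $10\sqrt2$, the denominator of $\hat p(x)$ exceeds $0.472\,\tilde\Phi(-8)>0.47$. The numerator is at most $\tilde\Phi(x)$. Therefore
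$$\hat p(x)\le\tilde\Phi(x)/0.47. \tag{4}$$

By (4), the non-null elements of the strong clusters have $\hat p\le\tilde\Phi(20)/0.47<(0.499/1.052)\,q_2'$. Thus $k_1\ge0.499m$ and $2K-k_1\le0.553m$. The final cutoff is then at least
$$\frac{0.499}{0.553}\,q_2'>0.9\,q_2=2.16\,\tau>\frac{\tau}{0.47}.$$
By (4) again, every element of a selected cluster with measurement at least $4$ is rejected.

A cluster with one measurement at least $4$ and the other at least $-1$ is selected, because $3/\sqrt2>2$. So every null element with measurement at least $4$, whose partner has measurement at least $-1$, is falsely rejected. There are $m$ null elements in null clusters and $m/2$ in non-null clusters. The number of these false rejections, divided by $m$, therefore converges to
$$\tau\big(\Phi(1)+\Phi(41)/2\big)>1.34\,\tau .$$
There are at most $m/2$ true rejections, so the false discovery proportion is at least
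$$\frac{1.34\,\tau}{1.34\,\tau+0.5}>2.67\,\tau .$$
Taking expectations gives $\liminf_{m\to\infty}\mathrm{FDR}_e\ge2.67\,\tau>2.64\,\tau=1.1\,q_2$. $\square$
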